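\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stability, Exact Regret and Bias of Optimistic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
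\maketitle

\begin{abstract}
A standard way to explore an unknown Markov decision process (MDP) is to plan in the empirical model after adding a bonus $f_t/\sqrt N$ to each state--action pair visited $N$ times. We characterize the data this algorithm generates on every finite episodic MDP with bounded rewards, allowing unknown transitions and any number of optimal policies. The algorithm is stable: all visit counts are asymptotically deterministic, with limits given by two concave flow problems. Ordinary Wald intervals for rewards, transitions and policy values are therefore asymptotically valid. The expected regret is $(\mathcal C+o(1))f_T^2$ for an explicit constant $\mathcal C$. We also find the leading bias of the empirical rewards and transitions. When rewards and transitions are independent, the $Z$-statistic for the reward of pair $x$ has mean $-(1-h_x)\sigma_x/f_T+o(1/f_T)$, where $h_x$ is a leverage score of the flow constraints. The factors $1-h_x$ sum to the number of pairs minus the number of states, and they can be estimated from the data. The proof views optimism as a Frank--Wolfe iteration whose tracking error is absorbed in finite time.
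\end{abstract}

\section{Introduction}

Reinforcement learning algorithms are used to sequence treatments, offers and recommendations. Their logs are later analyzed to estimate the effect of an action or the value of a policy. These logs are far from an i.i.d.\ sample, because the number of observations of each action depends on the outcomes being averaged.

Classical inference survives this feedback if the algorithm is \emph{stable}, meaning that each sample size is asymptotically equivalent to a deterministic sequence \citep{lai1982}. For multi-armed bandits the consequences of optimism are now well understood. \texttt{UCB} is stable \citep{kalvit2021,khamaru2024}, and its regret is known to leading order \citep{han2024}. Recently \citet{wang2026} found the leading term of its bias. With index $\bar X+f_t/\sqrt N$, the $Z$-statistic of an arm has mean about $-\sigma/f_T$ if the arm is suboptimal, and about $-(1-1/m)\sigma/f_T$ if it is one of $m$ optimal arms.

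These analyses rest on two features of bandits: any arm can be sampled at will, and its index depends on its own data only. Both fail once actions affect the state. A pair can be sampled only by reaching it, its count rises when the learner is on the way to something else, and its index depends on all the data downstream. This leads to the following questions.

\medskip
\emph{Is optimistic reinforcement learning stable? If so, what exactly is its regret, and how biased are the estimates computed from its data?}
\medskip

We answer them for value iteration with a count-based bonus. This is the episodic form of \texttt{MBIE-EB} \citep{strehl2008}, or equivalently \texttt{UCBVI} \citep{azar2017} with a Hoeffding-type bonus and no truncation of the values. With a single state it is \texttt{UCB}.

\subsection{Contributions}

\emph{Stability and exact regret.} On every fixed MDP, a pair used by some optimal policy is visited $(\eta_x+o_P(1))T$ times in $T$ episodes. Any other pair is visited $(\eta_x+o_P(1))f_T^2$ times. The positive constants $\eta_x$ solve explicit concave programs (Theorem~\ref{thm:stable}). No forced exploration or uniqueness of the optimal policy is needed, and $f_t^2$ may be any positive multiple of $\log t$. Above a threshold on that multiple, we obtain the exact leading constant of the expected regret.

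\emph{Sharp characterization of bias.} Theorem~\ref{thm:bias} gives the leading bias of the sample mean of any bounded function of the reward and the next state. If the reward is independent of the next state, its $Z$-statistic satisfies
\[
f_T\,\E[Z_{x,T}]\longrightarrow-(1-h_x)\sigma_x,
\qquad
\sum_x(1-h_x)=\#\{\text{pairs}\}-\#\{\text{states}\}.
\]
Thus the bandit constant $1/m$ is a special case of a leverage score $h_x$. Each additional action contributes one unit of bias, which the flow constraints distribute among the pairs.

\emph{Implications for inference.} Wald inference is asymptotically valid without reweighting. However, the biases of different pairs add up in a policy value, so its bias in units of standard errors can grow like the square root of the number of states. We give a correction for the reward means that does not require knowing which actions are optimal.

\emph{A tracking argument.} The bandit proofs compare two indices at a well-chosen time. We replace these comparisons by one deterministic lemma on perturbed Frank--Wolfe iterations. Applied once, it gives stability. Applied again on a short final window, it gives the counts accurately enough to determine the bias.

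\subsection{Other related work}

The closest work is \citet{wang2026}, which builds on the fluctuation analysis of \citet{chen2025}. From it we take the plan of evaluating the noise at deterministic fluid counts and converting count fluctuations into bias through Wald's identity. For bandits, that paper also allows sub-Gaussian rewards and faster-growing $f_t$. Stability has been studied for \texttt{LinUCB} \citep{fan2025}, Thompson sampling and its optimistic variants \citep{han2026,yan2026}, and regularized mirror descent \citep{halder2026}. \citet{chen2026} show that it conflicts with minimax regret. None of these models has controlled state dynamics.

For MDPs, \citet{mannor2007} approximate the bias and variance of plug-in values given the sample sizes. \citet{zhu2024} derive limit theorems under stationary exploration policies, and \citet{syrgkanis2023} reweight adaptively collected episodes using the action probabilities. Logarithmic upper bounds on the regret of optimistic algorithms are due to \citet{simchowitz2019} and \citet{dann2021}, and lower bounds to \citet{dann2021} and \citet{tirinzoni2021}. We are not aware of an earlier stability theorem, exact regret constant or bias formula for count-based optimism in general episodic MDPs.

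The link between exploration and the Frank--Wolfe method appears in \citet{berthet2017} and \citet{hazan2019}. That the method converges quickly to an interior optimum goes back to \citet{guelat1986}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $e_s$ for a unit vector. Powers and inequalities of vectors are coordinatewise. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\lesssim$, may depend on the MDP, the schedule $f$ and fixed auxiliary parameters, but not on time. Limits are taken as $T\to\infty$. A function defined on some of the states is extended by zero.

\section{The MDP model}

The finite state space $\cS$ is divided into layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$. After layer $H$ comes a terminal state, where all functions vanish. Each state has finitely many actions, and $\cX$ is the set of state--action pairs. We write $s(x)$ for the state of $x$. Unreachable states play no role and are deleted. A random initial state can be modeled by an extra first layer with one action.

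Pair $x$ has an i.i.d.\ sequence $(R_{x,i},S'_{x,i})_{i\ge1}$, with $R_{x,i}\in[0,1]$ and $S'_{x,i}$ in the next layer. These sequences are independent across pairs. The $i$th visit to $x$ yields reward $R_{x,i}$ and next state $S'_{x,i}$. A generic term is written $(R_x,S'_x)$. The mean reward is $r_x$, its variance is $\sigma_x^2$, and the transition vector is $P_x\in\mathbb R^{\cS}$.

The \emph{flow matrix} $A\in\mathbb R^{\cS\times\cX}$ has columns $e_{s(x)}-P_x$. For a Markov policy $\pi$, let $d^\pi_x$ be the probability that an episode visits $x$. The set $\{d\ge0:Ad=e_{s_1}\}$ is the convex hull of the vectors $d^\pi$ over deterministic $\pi$ \citep{puterman1994}. Let $V^\pi$ and $V^\star$ be the value function of $\pi$ and the optimal value function. The gaps $\Delta=A^\top V^\star-r\ge0$ satisfy $V^\star(s_1)-V^\pi(s_1)=\ip{d^\pi}{\Delta}$. We call $\pi$ optimal if this is zero.

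Let $\pi_t$ be the policy used in episode $t$, and $N_x(t)$ the number of visits to $x$ in the first $t$ episodes. The regret is
\[
\Reg_T=\sum_{t\le T}\E[V^\star(s_1)-V^{\pi_t}(s_1)]=\sum_x\Delta_x\,\E N_x(T).
\]
Let $Y$ be a bounded function of $(R_x,S_x')$ with standard deviation $\sigma_Y$, and let $\bar Y(k)$ be its average over the first $k$ terms, with $\bar Y(0)=0$. We study the bias of $\bar Y(N_x(T))$ and, if $\sigma_Y>0$, of
\[
Z_{x,T}(Y)=\frac{\sqrt{N_x(T)}}{\sigma_Y}\,\{\bar Y(N_x(T))-\E Y\}.
\]
We abbreviate $Z_{x,T}(R_x)$ to $Z_{x,T}$.

\section{Optimistic Algorithms}

Let $\hat r_{t,x}$ and $\hat P_{t,x}$ be the empirical reward and transition vector after $t$ episodes. Both are zero if $x$ has not been visited.

\begin{definition}[Optimistic value iteration]
Fix a schedule $(f_t)_{t\ge0}$ and put $b_{t,x}=f_t/\sqrt{N_x(t)\vee1}$. After episode $t$, compute by backward induction
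\[
Q_t(x)=\hat r_{t,x}+b_{t,x}+\ip{\hat P_{t,x}}{V_t},\qquad V_t(s)=\max_{x:\,s(x)=s}Q_t(x).
\]
Episode $t+1$ uses a deterministic policy $\pi_{t+1}$ that is greedy for $Q_t$. Ties may be broken by any rule that depends only on the past.
\end{definition}

Write $\hat A_t$ and $\hat d^\pi_t$ for the flow matrix and the visit probabilities of the empirical model. Almost surely $\hat d_t^\pi$ vanishes wherever $d^\pi$ does. Counting arrivals at and departures from each state gives
\begin{equation}\label{eq:flow}
\hat A_tN(t)=t\,e_{s_1}.
\end{equation}
Put $\xi_{t,x}=\hat r_{t,x}-r_x+\ip{\hat P_{t,x}-P_x}{V^\star}$. Since $\hat r_t-\hat A_t^\top V^\star=\xi_t-\Delta$, the policy $\pi_{t+1}$ maximizes
\begin{equation}\label{eq:U}
U_t(\pi):=\ip{\hat d_t^\pi}{\hat r_t+b_t}-V^\star(s_1)=\ip{\hat d^\pi_t}{b_t+\xi_t-\Delta}.
\end{equation}
The bonus is the gradient of $2f_t\sum_x\sqrt{N_x}$. Up to noise, each episode is therefore a Frank--Wolfe step for $\sum_x(2f_t\sqrt{N_x}-\Delta_xN_x)$.

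\subsection{Fluid approximation}

Let $\cO$ be the set of pairs that some optimal policy visits with positive probability, and let $\cU=\cX\setminus\cO$. Call a state \emph{optimal} if it carries a pair of $\cO$. Three facts follow from the definitions. A policy is optimal exactly when it avoids $\cU$. Pairs in $\cO$ lead only to optimal states or to the terminal state. A pair of $\cU$ at an optimal state has a positive gap. Other pairs of $\cU$ may have gap zero.

The two \emph{blocks} $\cB\in\{\cO,\cU\}$ are sampled on different scales. We attach to each a submatrix $A_\cB$ of $A$ with columns $\cB$, a vector $q$ and a clock $\tau_t$:
\[
\begin{array}{c|ccc}
\cB&\text{rows of }A_\cB&q&\tau_t\\\hline
\cO&\text{optimal states}&e_{s_1}&t\\
\cU&\text{all other states}&0&f_t^2
\end{array}
\]
Each $A_\cB$ has full row rank, because choosing one pair per row gives a triangular matrix with unit diagonal. If $A_\cU$ has no rows, all terms involving it are zero. We omit the block from the notation when it is clear.

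\begin{definition}[Fluid approximation]
For each block, let $\eta=(\eta_x)_{x\in\cB}$ solve
\begin{equation}\label{eq:fluid}
\max\Big\{\sum_{x\in\cB}\big(2\sqrt{v_x}-\Delta_xv_x\big):\ v\ge0,\ A_\cB v=q\Big\}.
\end{equation}
The fluid count of $x\in\cB$ is $n_{x,T}=\lfloor\tau_T\eta_x\rfloor$.
\end{definition}

\begin{lemma}\label{lem:fluid}
Problem \eqref{eq:fluid} has a unique solution. It is strictly positive, and there is a unique $\lambda$ with
\begin{equation}\label{eq:kkt}
\eta^{-1/2}-\Delta=A_\cB^\top\lambda\quad\text{on }\cB .
\end{equation}
Every feasible vector for $\cO$ is a mixture of the vectors $d^\pi$ of optimal deterministic policies. Every sufficiently small feasible vector for $\cU$ is the restriction to $\cU$ of a mixture of the vectors $d^\pi$.
\end{lemma}

Let $W=V^\star+\lambda$, where $\lambda$ is the multiplier of the block $\cU$. Then \eqref{eq:kkt} reads $W(s(x))=r_x+\eta_x^{-1/2}+\ip{P_x}{W}$ for $x\in\cU$. So $W$ is the optimistic value function of the fluid model, in which all actions at a state have the same index.

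\begin{definition}[Flow leverage]
For each block let $D=\diag(\eta^{3/2})$ and $G=(A_\cB DA_\cB^\top)^{-1}$, and let $a_x$ be column $x$ of $A_\cB$. The flow leverage of $x\in\cB$ is $h_x=\eta_x^{3/2}a_x^\top Ga_x$.
\end{definition}

The $h_x$ are the diagonal entries of the orthogonal projection onto the row space of $A_\cB D^{1/2}$. Hence $0\le h_x\le1$ and $\sum_{x\in\cX}h_x=|\cS|$. Moreover, $h_x=1$ exactly when the equation $A_\cB v=q$ determines $v_x$.

\subsection{Empirical fluid approximation}

Bias comes from the response of the counts to the noise. To describe it, let $\xi^\circ$ and $A_\cB+E$ be the versions of $\xi$ and $A_\cB$ computed from the first $n_{x,T}$ terms of the sequence of each $x\in\cB$. These do not depend on the algorithm. Put $\kappa_t=\sqrt{\tau_t}/f_t$.

\begin{definition}[Empirical fluid approximation]
For each block, set $\tilde n_T=\tau_T(\eta+z)$, where
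\begin{equation}\label{eq:z}
\zeta=\kappa_T\xi^\circ-E^\top\lambda,\qquad
\mu=G\big(A_\cB D\zeta+\tfrac12E\eta\big),\qquad
z=2D(\zeta-A_\cB^\top\mu).
\end{equation}
\end{definition}

We have $A_\cB z=-E\eta$ and, for small $z$, $(\eta+z)^{-1/2}=\eta^{-1/2}-\zeta+A_\cB^\top\mu+O(|z|^2)$. So if $|\kappa_T\xi^\circ|+|E|\le\rho$ and $\rho$ is small, then $|z|+|\mu|=O(\rho)$ and
\begin{equation}\label{eq:lin}
\begin{aligned}
(\eta+z)^{-1/2}+\kappa_T\xi^\circ-\Delta&=(A_\cB+E)^\top(\lambda+\mu)+O(\rho^2),\\
(A_\cB+E)(\eta+z)&=q+O(\rho^2).
\end{aligned}
\end{equation}
That is, $\eta+z$ solves the fluid equations of the empirical model to first order.

\section{Main Results}

\subsection{Conditions}

The MDP is fixed and otherwise arbitrary. The following condition on the schedule is in force throughout.

\begin{assumption}\label{ass:f}
The sequence $f_t$ is positive and nondecreasing, $t^{-\theta}f_t$ is eventually nonincreasing for some $\theta\in(0,1/4)$, and
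\[
\beta:=\liminf_{t\to\infty}\frac{2f_t^2}{H^2\log t}>0 .
\]
\end{assumption}

Statements about expectations also require $\beta>1$. For $H=1$ this is the threshold used by \citet{wang2026} for rewards in $[0,1]$.

\subsection{Stability and regret}

\begin{theorem}\label{thm:stable}
For every pair $x$,
\[
\frac{N_x(T)}{n_{x,T}}=1+O_P(1/f_T).
\]
If $\beta>1$, then $\Reg_T/f_T^2\to\mathcal C$, where
\begin{equation}\label{eq:C}
\mathcal C=\sum_{x\in\cU}\Delta_x\eta_x=\min_{V}\sum_{x\in\cU}\frac1{V(s(x))-r_x-\ip{P_x}{V}} .
\end{equation}
The minimum is over functions $V$ that equal $V^\star$ on the optimal states and make all denominators positive. It is attained at $W$.
\end{theorem}

If every state is optimal, then $\mathcal C=\sum_{x\in\cU}1/\Delta_x$, as in a bandit. Otherwise that sum is infinite, because some pairs of $\cU$ have gap zero. Formula \eqref{eq:C} shows what takes its place: the algorithm behaves as though the gaps had been redistributed along the suboptimal routes so as to minimize the sum of their reciprocals.

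\subsection{A general bias formula}

Define
\[
\psi_x=\begin{cases}
(1-h_x)\{R_x+V^\star(S_x')\},&x\in\cO,\\[2pt]
(1-h_x)\{R_x+W(S_x')\}+\tfrac12\eta_x\,(Ga_x)(S_x'),&x\in\cU .
\end{cases}
\]

\begin{theorem}\label{thm:bias}
Suppose $\beta>1$. For every pair $x$ and every bounded function $Y$ of $(R_x,S_x')$,
\[
f_T\sqrt{n_{x,T}}\;\E\big[\bar Y(N_x(T))-\E Y\big]\longrightarrow-2\Cov(Y,\psi_x).
\]
If $\sigma_Y>0$, then also $f_T\,\E[Z_{x,T}(Y)]\to-\Cov(Y,\psi_x)/\sigma_Y$.
\end{theorem}

Indicators of the next state give the bias of the transition estimates. Taking $Y=R_x$ and using $\sum_xh_x=|\cS|$ gives the following.

\begin{corollary}\label{cor:reward}
Suppose $\beta>1$, each $R_x$ is independent of $S'_x$, and each $\sigma_x>0$. Then
\[
f_T\,\E[Z_{x,T}]\to-(1-h_x)\sigma_x,
\qquad
f_T\sum_{x\in\cX}\frac{\E[Z_{x,T}]}{\sigma_x}\to-\big(|\cX|-|\cS|\big).
\]
\end{corollary}

For $H=1$ we have $h_x=1/|\cO|$ on $\cO$ and $h_x=0$ on $\cU$, which is the formula of \citet{wang2026}. For a different example, suppose $\cU$ is a single deterministic detour of $m$ pairs with total gap $\delta$ and no choices after the first. Then $\eta_x=m^2/\delta^2$, $\mathcal C=m^2/\delta$ and $1-h_x=1/m$ along the detour. Its rewards are biased even at states with only one action.

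\paragraph{Regret--bias trade-off.} Under the conditions of Corollary~\ref{cor:reward},
\[
\E[Z_{x,T}]\sqrt{\Reg_T}\longrightarrow-(1-h_x)\sigma_x\sqrt{\mathcal C},
\]
whatever the schedule. When this limit is nonzero, halving the bias by enlarging the bonus quadruples the regret.

\section{Implication for statistical inference}

\subsection{Wald inference}

For a fixed Markov policy $\pi$, let $\hat V^\pi=\ip{\hat d^\pi_T}{\hat r_T}$ be its value in the empirical model. Put
\[
\omega_x=\Var\{R_x+V^\pi(S_x')\},\qquad \mathrm{SE}^2=\sum_x(d_x^\pi)^2\omega_x/n_{x,T}.
\]
Let $\widehat{\mathrm{SE}}$ be the same expression computed from the empirical distributions and the counts $N_x(T)\vee1$. Call $\pi$ \emph{nondegenerate} if $d^\pi_x\omega_x>0$ for some $x$, with $x\in\cU$ in case $\pi$ is suboptimal.

\begin{corollary}\label{cor:clt}
Choose for each pair $x$ a bounded function $Y_x$ of $(R_x,S_x')$. The variables $\sqrt{N_x(T)}\{\bar Y_x(N_x(T))-\E Y_x\}$ converge jointly in law to independent centered normals with variances $\Var(Y_x)$. For every nondegenerate $\pi$,
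\[
\{\hat V^\pi-V^\pi(s_1)\}/\widehat{\mathrm{SE}}\ \Rightarrow\ \mathcal N(0,1).
\]
\end{corollary}

\subsection{The scale of bias}

\begin{corollary}\label{cor:value}
If $\beta>1$ and $\pi$ is optimal and nondegenerate, then
\[
f_T\,\frac{\E[\hat V^\pi]-V^\pi(s_1)}{\mathrm{SE}}\longrightarrow
-\frac{2\sum_{x\in\cO}d_x^\pi(1-h_x)\omega_x/\sqrt{\eta_x}}{\{\sum_{x\in\cO}(d_x^\pi)^2\omega_x/\eta_x\}^{1/2}} .
\]
\end{corollary}

All terms of the numerator have the same sign, whereas the standard errors combine as a sum of squares. Suppose a first layer with one action and no reward leads to $m$ equally likely final states. Each has two actions, and all of these have the same mean and variance $\sigma^2$. In the second layer $\eta_x=1/(2m)$ and $h_x=1/2$, so for a deterministic policy the limit is $-\sigma\sqrt m$. With $m=100$, $\sigma=1/2$, $f_t^2=3\log(t+2)$ and $T=10^6$, the leading term of the bias is $0.78$ standard errors.

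\subsection{A feasible correction}

Let $\hat h_x$ be the diagonal entries of the orthogonal projection onto the row space of $\hat A_T\diag(N(T)^{3/4})$, and let $\hat\sigma_x^2$ be the empirical reward variance. Neither requires knowledge of $\cO$.

\begin{corollary}\label{cor:correct}
We have $\hat h_x\to h_x$ in probability. If $\beta>1$ and $R_x$ is independent of $S'_x$, then
\[
\hat r_{T,x}+\frac{2(1-\hat h_x)\hat\sigma_x^2}{f_T\sqrt{N_x(T)\vee1}}
\]
estimates $r_x$ with bias $o\big(1/(f_T\sqrt{n_{x,T}})\big)$.
\end{corollary}

\section{Proof}

Fix a finite $\alpha\in(0,\beta)$, with $\alpha>1$ if $\beta>1$. Since $f_t\lesssim t^\theta$, we can also fix $\vartheta\in(0,1/2)$ such that
\begin{equation}\label{eq:sep}
f_t/\sqrt t\lesssim f_t^{-1-\vartheta}.
\end{equation}
Write $f=f_T$, $L=(\log f)^2$ and $w=L^2/f$. The main step is the following.

\begin{proposition}\label{prop:track}
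There are events $\cG_T$ with $\PP(\cG_T^c)=O(f^{-2\alpha})$ on which, for both blocks,
\[
|z|=O(L/f),\qquad |N(T)-\tilde n_T|=O(\tau_Tf^{-1-\vartheta}).
\]
\end{proposition}

We use two lemmas, proved in the appendix together with Lemma~\ref{lem:fluid}. The first gives the order of the counts. Let $J_t$ be the number of episodes up to $t$ that use a suboptimal policy.

\begin{lemma}\label{lem:rough}
There are $c,C>0$ such that, with probability $1-O(f_t^{-2\alpha})$, we have $J_t\le Cf_t^2$ and $c\tau_t\le N_x(t)\le C\tau_t$ for all $x$. For $x\in\cO$, $\PP(N_x(t)<ct)=O(t^{-\alpha})$. If $\beta>1$, then $J_t/f_t^2$ is uniformly integrable.
\end{lemma}

The second is deterministic.

\begin{lemma}[Tracking]\label{lem:track}
Fix a matrix $B$ with $m$ columns and a number $K\ge1$. There is $C_0=C_0(B,K)$ with the following property. For $t_0\le t\le t_1$, let $\tau_t>0$ and $M_t\in\mathbb R^m$ have increments $\delta_t=\tau_{t+1}-\tau_t\in[0,1]$ and $d_t=M_{t+1}-M_t\in[0,1]^m$. Suppose that $y_t=M_t/\tau_t$ and a target $\tilde\eta$ lie in $[1/K,K]^m$, and put $g_t=y_t^{-1/2}-\tilde\eta^{-1/2}$. Suppose that, for some $\varepsilon\ge1/\tau_{t_0}$ and all $t_0\le t<t_1$,
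\begin{align}
|B(y_t-\tilde\eta)|&\le\varepsilon,\label{eq:F}\\
\ip{g_t}{d_t-\delta_t(\tilde\eta+u)}&\ge-\varepsilon(|d_t|_1+\delta_t)
\quad\text{for all }u\in\ker B\text{ with }|u|\le1/K.\label{eq:G}
\end{align}
If $\sqrt{\tau_{t_1}}>(1+C_0|y_{t_0}-\tilde\eta|)\sqrt{\tau_{t_0}}$, then $|y_{t_1}-\tilde\eta|\le C_0\varepsilon$.
\end{lemma}

The initial error does not appear in the conclusion. It is absorbed within a window whose relative length is proportional to that error.

We also need one concentration bound. For a martingale $X_k$ with $X_0=0$ and bounded increments, the maximal Azuma--Hoeffding inequality on dyadic ranges gives
\begin{equation}\label{eq:azuma}
\PP\Big(\max_{1\le k\le T}|X_k|/\sqrt k>\ell\Big)\le C(\log T)\,e^{-c\ell^2}.
\end{equation}
Since $\log T\lesssim f^2$, this is smaller than every power of $1/f$ when $\ell=L$, and the maximum has second moment $O(L^2)$.

\subsection{Proof of Proposition~\ref{prop:track}}

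Fix a block $\cB$ and take $T$ large. Vectors indexed by pairs are restricted to $\cB$. Write $B=A_\cB$, and $\hat B_t$ for the corresponding submatrix of $\hat A_t$. Let $p>0$ be the smallest positive entry of any $d^\pi$ with $\pi$ deterministic.

For $a\in(0,1)$, let $t(a)$ be the first time with $\tau_t\ge a\tau_T$. Assumption~\ref{ass:f} implies $f_{t+1}^2-f_t^2\to0$, so $\tau_{t(a)}=a\tau_T+O(1)$. It also implies that $f_t\asymp f$ on $[t(a),T]$ for fixed $a$, and that $\tau_T\gtrsim f^2$.

\paragraph{Step 1: the good event.}
Let $a$ be a negative power of two. Require the bounds of Lemma~\ref{lem:rough} at the finitely many times $t(a),t(2a),\dots,t(1/2),T$. Counts are nondecreasing, so $\eta$ and $N(t)/\tau_t$, for $t(a)\le t\le T$, have all coordinates in $[2/K,K/2]$. Here $K$ does not depend on $a$. Now fix $a$ so small that
\begin{equation}\label{eq:a}
\big(1+C_0(B,K)K\sqrt{|\cX|}\big)\sqrt{2a}<\sqrt{1/2}.
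\end{equation}

Next, let $\Lambda(k)$ be the centered sum of the first $k$ rewards, or of the first $k$ indicators of a given next state, of any pair $x\in\cX$. Require
\begin{equation}\label{eq:noise}
|\Lambda(k)|\le L\sqrt k,\qquad|\Lambda(k)-\Lambda(n_{x,T})|\le L\sqrt{|k-n_{x,T}|}\qquad(k\le T).
\end{equation}
Finally, for $t_0\in\{t(a),t(1-w)\}$ and $t_0\le t\le T$, require
\begin{equation}\label{eq:mart}
\Big|N_x(t)-N_x(t_0)-\sum_{j=t_0+1}^{t}d^{\pi_j}_x\Big|\le L\sqrt{k_t}\qquad(x\in\cB),
\end{equation}
where $k_t$ counts the episodes $j\in(t_0,t]$ for which $d^{\pi_j}$ is nonzero on $\cB$. The martingale in \eqref{eq:mart} moves only in those episodes, and they are predictable. So \eqref{eq:azuma} applies to it, as it does to the sums in \eqref{eq:noise} read forward and backward. All requirements together, for both blocks, define $\cG_T$, and $\PP(\cG_T^c)=O(f^{-2\alpha})$.

We work on $\cG_T$ from now on. Throughout $[t(a),T]$, every pair in $\cX$ has count $\gtrsim f^2$. Hence, for all $\pi$,
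\begin{equation}\label{eq:small}
|\hat B_t-B|+|\hat d_t^\pi-d^\pi|+|\kappa_t\xi_t|=O(L/f).
\end{equation}
Likewise \eqref{eq:lin} holds with $\rho=O(L/f)$, and $|z|+|\mu|=O(L/f)$.

\paragraph{Step 2: reduction to the tracking lemma.}
Call a deterministic policy \emph{admissible} if $\cB=\cU$, or if $\cB=\cO$ and the policy is optimal. Let $d_t=d^\pi$ for a maximizer $\pi$ of $U_t$ among admissible policies, choosing $\pi=\pi_{t+1}$ whenever that policy is admissible. For either value of $t_0$, put
\[
M_t=N(t_0)+\sum_{j=t_0}^{t-1}d_j,\qquad y_t=M_t/\tau_t .
\]
By \eqref{eq:mart}, $pk_t\le|N(t)-N(t_0)|_1+|\cX|L\sqrt{k_t}$. Also, at most $J_T\lesssim f^2$ episodes are inadmissible. Therefore
\begin{equation}\label{eq:NM}
|N(t)-M_t|\lesssim L\sqrt{|N(t)-N(t_0)|}+L^2+f^2\mathbf 1\{\cB=\cO\}.
\end{equation}
The right side is $O(\tau_TL/f)$, so the coordinates of $y_t$ lie in $[1/K,K]$.

\medskip\noindent
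\emph{Claim.} Let $\tilde\eta=\eta+O(L/f)$, $\tilde\lambda=O(1)$ and $\varepsilon\ge f^{-1-\vartheta}$. Suppose that the four quantities
\begin{equation}\label{eq:four}
\frac{|N(t)-M_t|}{\tau_t},\quad
|\tilde\eta^{-1/2}+\kappa_t\xi_t-\Delta-\hat B_t^\top\tilde\lambda|,\quad
|\hat B_t\tilde\eta-q|,\quad
\frac Lf\,|y_t-\tilde\eta|
\end{equation}
are $O(\varepsilon)$ on $[t_0,T]$. Then \eqref{eq:F} and \eqref{eq:G} hold with tolerance $O(\varepsilon)$.
\medskip

By \eqref{eq:flow}, $\hat B_tN(t)/\tau_t$ equals $q$ when $\cB=\cU$, and $q+O(f^2/T)$ when $\cB=\cO$. So $\hat B_t(y_t-\tilde\eta)=O(\varepsilon)$. Replacing $\hat B_t$ by $B$ costs $O(\varepsilon)$, by \eqref{eq:small} and the fourth quantity. This proves \eqref{eq:F}.

Since $\kappa_tb_t=(N(t)/\tau_t)^{-1/2}$, the first two quantities give
\[
\kappa_t(b_t+\xi_t-\Delta)=g_t+\hat B_t^\top\tilde\lambda+O(\varepsilon)\quad\text{on }\cB .
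\]
Let $\pi$ be admissible. Then $\hat B_t\hat d_t^\pi=q$. If $\cB=\cO$, pairs outside $\cB$ do not contribute to \eqref{eq:U}. If $\cB=\cU$, then $\kappa_t=1$, and they contribute $O(f/\sqrt{t(a)})=O(\varepsilon)$ by \eqref{eq:sep} and \eqref{eq:noise}. Moreover $|g_t|\lesssim|y_t-\tilde\eta|$, so $(L/f)|g_t|=O(\varepsilon)$. Together with \eqref{eq:small}, these facts give
\[
\kappa_tU_t(\pi)=\ip{g_t}{d^\pi}+\ip{\tilde\lambda}{q}+O(\varepsilon).
\]
Consequently
\begin{equation}\label{eq:greedy}
\ip{g_t}{d_t}\ge\ip{g_t}{d}-O(\varepsilon)\quad\text{for every mixture $d$ of admissible }d^\pi .
\end{equation}

Take $u$ as in \eqref{eq:G} and put $v=\eta+u$. This vector is feasible for \eqref{eq:fluid}, and $\ip{g_t}{\tilde\eta+u}=\ip{g_t}{v}+O(\varepsilon)$. If $\cB=\cO$, then $\delta_t=1$, and \eqref{eq:G} follows from Lemma~\ref{lem:fluid} and \eqref{eq:greedy} with $d=v$.

If $\cB=\cU$, Lemma~\ref{lem:fluid} allows $d=c'v$ in \eqref{eq:greedy} for all $c'\in[0,c]$. When $d_t\ne0$ we have $|d_t|_1\ge p$, and we take $c'=\delta_t$, which is at most $c$ for large $T$. When $d_t=0$, we take $c'=c$ to get $\ip{g_t}{v}\le O(\varepsilon)$ and multiply by $\delta_t$. Both cases give \eqref{eq:G}, and the claim is proved.

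\paragraph{Step 3: first-order tracking.}
Take $t_0=t(a)$, $(\tilde\eta,\tilde\lambda)=(\eta,\lambda)$ and $\varepsilon=L/f$. The quantities \eqref{eq:four} are $O(\varepsilon)$ by \eqref{eq:kkt}, \eqref{eq:small} and \eqref{eq:NM}. By \eqref{eq:a}, Lemma~\ref{lem:track} applies with any $t_1\in[t(1/2),T]$. Hence
\begin{equation}\label{eq:first}
N(t)/\tau_t=\eta+O(L/f)\qquad(t(1/2)\le t\le T).
\end{equation}

\paragraph{Step 4: second-order tracking.}
Take $t_0=t(1-w)$, $(\tilde\eta,\tilde\lambda)=(\eta+z,\lambda+\mu)$ and $\varepsilon=f^{-1-\vartheta}$. By \eqref{eq:first}, $|N_x(t)-n_{x,T}|\lesssim w\tau_T$ on $[t_0,T]$. So the first quantity in \eqref{eq:four} is $O(L^2f^{-3/2}+f^2/T)$ by \eqref{eq:NM}.

By \eqref{eq:noise}, the empirical means at count $N_x(t)$ differ from those at count $n_{x,T}$ by $O(L\sqrt{w/\tau_T})$. Also $\kappa_t/\kappa_T=1+O(w)$ by Assumption~\ref{ass:f}. Thus
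\[
|\kappa_t\xi_t-\kappa_T\xi^\circ|+|\hat B_t-B-E|=O(L^2f^{-3/2}).
\]
By \eqref{eq:lin}, the second and third quantities are $O(L^2f^{-3/2})$. The fourth is $O(L^2/f^2)$ by \eqref{eq:first}. All four are $O(\varepsilon)$, because $\vartheta<1/2$.

Finally, $|y_{t_0}-\tilde\eta|=O(L/f)=o(w)$, while $\sqrt{\tau_T/\tau_{t_0}}\ge1+w/3$. Lemma~\ref{lem:track} with $t_1=T$ gives $y_T=\eta+z+O(\varepsilon)$, and therefore $N(T)/\tau_T=\eta+z+O(\varepsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

The vector $z$ is linear in centered averages over deterministic sample sizes, and each of its fixed $L^k$ norms is $O(1/f)$. Proposition~\ref{prop:track} now gives the first assertion.

For $x\in\cU$ we have $N_x(T)\le J_T$. If $\beta>1$, uniform integrability gives $\E N_x(T)/f^2\to\eta_x$, and so $\Reg_T/f^2\to\ip\Delta\eta$, with $\eta$ taken on $\cU$. The inner product of \eqref{eq:kkt} with $\eta$ shows that $\ip\Delta\eta=\sum_{\cU}\sqrt{\eta_x}$. For $V$ as in \eqref{eq:C}, the vector of denominators is $\Delta'=\Delta+A_\cU^\top(V-V^\star)$. Since $A_\cU\eta=0$,
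\[
\ip\Delta\eta=\sum_{x\in\cU}(2\sqrt{\eta_x}-\Delta'_x\eta_x)\le\sum_{x\in\cU}1/\Delta'_x .
\]
Equality holds when $\Delta'=\eta^{-1/2}$, that is, at $V=W$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Write $N=N_x(T)$ and $n=n_{x,T}$. Since $\alpha>1$, Lemma~\ref{lem:rough} gives, in either block,
\begin{equation}\label{eq:starve}
\PP(N<cn)=o\big(1/(f\sqrt n)\big),\qquad \E N=O(n).
\end{equation}
In particular the event $\{N=0\}$ is negligible, and we may assume $\E Y=0$. Let $\Lambda(k)=k\bar Y(k)$, and add \eqref{eq:noise} for this sum to the definition of $\cG_T$.

The variable $\Lambda(N)$ is a sum of martingale differences, one for each visit to $x$. So $\E\Lambda(N)=0$ and $\E\Lambda(N)^2=\sigma_Y^2\,\E N$. For $\nu\in\{1/2,1\}$, with $\Lambda(0)0^{-\nu}=0$, it follows that
\begin{equation}\label{eq:wald}
n^{\nu-1/2}\,\E\big[\Lambda(N)N^{-\nu}\big]=\E\Big[\frac{\Lambda(N)}{\sqrt n}\big\{(n/N)^\nu-1\big\}\Big].
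\end{equation}

The event $\cG_T^c$ contributes $o(1/f)$ to the right side. Indeed, Cauchy--Schwarz and \eqref{eq:azuma} give
\[
\E\big[|\Lambda(N)|/\sqrt n;\,\cG_T^c\big]=O(f^{-\alpha}),\qquad
\E\big[|\Lambda(N)|/\sqrt{N\vee1};\,\cG_T^c\big]=O(Lf^{-\alpha}).
\]
This settles $\nu=1/2$, and also $\nu=1$ on $\{N\ge cn\}$. On $\{N<cn\}$, use $\sqrt n\,|\bar Y(N)|\lesssim\sqrt n$ and \eqref{eq:starve}.

On $\cG_T$, Proposition~\ref{prop:track} and \eqref{eq:noise} give
\[
(n/N)^\nu-1=-\nu z_x/\eta_x+O(f^{-1-\vartheta}),\qquad
\Lambda(N)=\Lambda(n)+O(L\sqrt{wn}),
\]
together with $|\Lambda(n)|\le L\sqrt n$ and $z_x=O(L/f)$. The integrand in \eqref{eq:wald} is therefore $-\nu\Lambda(n)z_x/(\eta_x\sqrt n)+o(1/f)$, uniformly on $\cG_T$. Its main term has $L^2$ norm $O(1/f)$, so the restriction to $\cG_T$ may be removed. We obtain
\begin{equation}\label{eq:main}
n^{\nu-1/2}\,\E\big[\Lambda(N)N^{-\nu}\big]=-\frac{\nu}{\sqrt n}\,\E\big[\Lambda(n)z_x/\eta_x\big]+o(1/f).
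\end{equation}

By \eqref{eq:z}, $z_x/\eta_x$ is a sum of independent centered terms, one for each pair of the block. Only the term of $x$ is correlated with $\Lambda(n)$. Column $x$ of $E$ is minus the error in the empirical transition vector of $x$. So this term is the centered average, over the first $n$ observations, of
\[
2\sqrt{\eta_x}(1-h_x)\big[\kappa_T\{R_x+V^\star(S_x')\}+\lambda(S_x')\big]+\eta_x^{3/2}(Ga_x)(S_x').
\]
For $x\in\cU$ we have $\kappa_T=1$, and the display equals $2\sqrt{\eta_x}\kappa_T\psi_x$. For $x\in\cO$ it equals $2\sqrt{\eta_x}\kappa_T\psi_x$ plus a bounded variable, and $\kappa_T\to\infty$. In both cases $\sqrt{\eta_x}\kappa_T/\sqrt n=(1+o(1))/f$. Hence \eqref{eq:main} equals $-2\nu\Cov(Y,\psi_x)/f+o(1/f)$. The choices $\nu=1$ and $\nu=1/2$ give the two assertions. \qed

\subsection{Proofs of Corollaries~\ref{cor:clt}--\ref{cor:correct}}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
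By Theorem~\ref{thm:stable} and Kolmogorov's maximal inequality, replacing $N_x(T)$ by $n_{x,T}$ changes each normalized mean by $o_P(1)$. The first assertion follows from the ordinary central limit theorem for the independent sequences.

Let $\xi^\pi_x=\hat r_{T,x}-r_x+\ip{\hat P_{T,x}-P_x}{V^\pi}$. The Bellman equation for $\pi$ gives
\begin{equation}\label{eq:value}
\hat V^\pi-V^\pi(s_1)=\ip{\hat d_T^\pi}{\xi^\pi}.
\end{equation}
Only pairs with $d_x^\pi>0$ contribute. By nondegeneracy each has $n_{x,T}^{-1/2}=O(\mathrm{SE})$. The empirical model is consistent, so \eqref{eq:value} equals $\ip{d^\pi}{\xi^\pi}+o_P(\mathrm{SE})$, and $\widehat{\mathrm{SE}}/\mathrm{SE}\to1$ in probability. Apply the first assertion with $Y_x=R_x+V^\pi(S_x')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Only pairs of $\cO$ enter \eqref{eq:value}. By \eqref{eq:azuma} and Lemma~\ref{lem:rough},
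\[
\E\big|\ip{\hat d^\pi_T-d^\pi}{\xi^\pi}\big|=O(L^2/T+T^{-\alpha})=o\big(1/(f\sqrt T)\big).
\]
Since $V^\pi=V^\star$ on the states that $\pi$ visits, Theorem~\ref{thm:bias} gives $f\sqrt{T\eta_x}\,\E\xi_x^\pi\to-2(1-h_x)\omega_x$ whenever $d_x^\pi>0$. Sum over $x$ with weights $d^\pi_x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:correct}]
In $\hat A_T\diag(N(T)^{3/4})$, divide the rows of optimal states by $T^{3/4}$ and the other rows by $f^{3/2}$. This preserves the row space. By Theorem~\ref{thm:stable} and $f^2=o(T)$, the resulting matrix converges in probability to the block-diagonal matrix with blocks $A_\cB D^{1/2}$. The limit has full row rank, so the projections converge and $\hat h_x\to h_x$.

The variable $(1-\hat h_x)\hat\sigma_x^2$ is bounded. By \eqref{eq:starve}, its product with $\sqrt{n_{x,T}/(N_x(T)\vee1)}$ has expectation tending to $(1-h_x)\sigma_x^2$. The correction therefore cancels the leading bias in Theorem~\ref{thm:bias}.
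\end{proof}

\section{Concluding Remarks}

One concave flow problem for each block describes the data generated by count-based optimism. Its solution gives the visit counts, its value on $\cU$ gives the regret, and its sensitivity to noise gives the bias.

The results concern a fixed MDP and are not uniform as gaps or transition probabilities tend to zero. They also concern untruncated values. The function $W$ can exceed $H$ at states that are hard to reach, so truncation at $H$ may change the limit. Variance-dependent bonuses, infinite horizons, and an expansion of the distribution function of $Z_{x,T}$ are left open.

\appendix

\section{Proof of Lemma~\ref{lem:fluid}}

Averaging $d^\pi$ over the optimal deterministic policies gives a strictly positive feasible vector for $\cO$. Averaging over all deterministic policies and restricting to $\cU$ gives one for $\cU$.

A feasible vector for $\cO$, extended by zero, satisfies $Ad=e_{s_1}$. It is thus a mixture of vectors $d^\pi$ that vanish on $\cU$, and these policies are optimal. In particular, the feasible set is compact.

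If $v$ is feasible for $\cU$ and $\ip\Delta v=0$, then $v$ vanishes at the optimal states. By $A_\cU v=0$ and induction on the layers, it vanishes everywhere. Compactness of the unit sphere gives $\ip\Delta v\ge c|v|$ on the feasible cone, so the maximum exists in this block too.

Strict concavity gives uniqueness. The square root has infinite slope at zero, so moving toward a positive feasible vector improves any point with a zero coordinate. Hence $\eta>0$, and \eqref{eq:kkt} is the Lagrange condition. The multiplier is unique by full row rank.

For the last assertion, let $v$ be feasible for $\cU$, and let $A'$ be the submatrix of $A$ with the optimal rows and columns $\cU$. By full row rank there is $u$ with $A_\cO u=-A'v$ and $|u|\lesssim|v|$. Let $\eta_\cO$ be the solution for $\cO$. The vector $d=(\eta_\cO+u,v)$ satisfies $Ad=e_{s_1}$, and it is nonnegative when $v$ is small. \qed

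\section{Proof of Lemma~\ref{lem:rough}}

Take $t$ large. All policies here are deterministic, and $p$ is the smallest positive entry of any $d^\pi$. Write $\xi_x(k)$ for the value of $\xi_x$ at count $k$. For $k\ge1$ it is the centered average of $k$ i.i.d.\ variables in $[0,H]$, and $\xi_x(0)\in[-H,0]$.

\paragraph{A counting bound.}
For $m\ge1$, let $K_m$ be the number of episodes that start with $N_x<m$ for some $x$ in the support of $d^\pi$, where $\pi$ is the policy used. Each of them visits such a pair with conditional probability at least $p$, and there can be at most $|\cX|\lceil m\rceil$ such visits. Comparison with a binomial variable gives a constant $C_1$ with
\begin{equation}\label{eq:count}
\PP(K_m>k)\le e^{-pk/8}\qquad\text{for all integers }k\ge C_1m .
\end{equation}

\paragraph{Upper bounds.}
We may assume that some policy is suboptimal, since otherwise $J_t=0$. Let $\gamma>0$ be the smallest positive value of $\ip{d^\pi}\Delta$. Let $F_j$ be the event that
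\[
\xi_x(k)+f_j/\sqrt{k\vee1}<-\gamma/(3H)\quad\text{for some }x\in\cO,\ k\ge0 .
\]
These events decrease in $j$. Once $f_j\ge H$, the case $k=0$ is impossible, and Hoeffding's inequality summed over $k$ gives
\[
\PP(F_j)\le Ce^{-2f_j^2/H^2}=O(j^{-\alpha}).
\]
Outside $F_j$, every optimal policy has $U_j(\pi)\ge-\gamma/3$.

Put $m=C_2f_t^2$. Let $F'$ be the event that some empirical reward or transition probability, at some count $k\ge m$, has error above a small constant $c_1$. Then $\PP(F')\le Ce^{-cm}$. Choose $c_1$ small and then $C_2$ large, so that $\PP(F')=O(t^{-1-\alpha})$ and the following holds outside $F'$: for $j<t$, a suboptimal policy with $N_x(j)\ge m$ throughout its support has $U_j(\pi)\le-\gamma/2$. Such a policy is not used unless $F_j$ occurs. Therefore
\begin{equation}\label{eq:J}
J_t\le K_m+\sum_{j<t}\mathbf 1_{F_j}+t\,\mathbf 1_{F'} .
\end{equation}
Excluding $F_{\lceil f_t^2\rceil}$ and using \eqref{eq:count} gives $J_t\le Cf_t^2$ with probability $1-O(f_t^{-2\alpha})$. Excluding $F_{\lfloor t/8\rfloor}$ instead gives $J_t\le t/4$ with probability $1-O(t^{-\alpha})$. The upper bounds on the counts follow from $N_x(t)\le J_t$ on $\cU$ and $N_x(t)\le t$ on $\cO$.

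If $\alpha>1$, the last two terms of \eqref{eq:J} have bounded expectation, and $K_m/f_t^2$ is bounded in $L^2$. Since $f_t\to\infty$, this proves uniform integrability.

\paragraph{A time with little optimism.}
Choose $c_2>0$ so small that $K_{c_2t}\le t/8$ except with probability $O(e^{-ct})$. If also $J_t\le t/4$, there is $j\in[t/2,t)$ such that $\pi_{j+1}$ is optimal and $N_x(j)\ge c_2t$ throughout its support.

For a large constant $C_3$ and a small constant $\epsilon>0$, with probability $1-O(t^{-\alpha})$,
\begin{equation}\label{eq:two}
-(1-\epsilon)f_{\lceil t/2\rceil}\le\sqrt{k\vee1}\;\xi_x(k)\le C_3f_t\qquad(x\in\cO,\ 0\le k\le t).
\end{equation}
The upper bound follows from Hoeffding's inequality and a union bound. For the lower bound, apply the maximal Hoeffding inequality on geometric ranges of ratio $1/(1-\epsilon)$. The failure probability is at most $C(\log t)\exp\{-2(1-\epsilon)^3f_{\lceil t/2\rceil}^2/H^2\}$, which is $O(t^{-\alpha})$ when $(1-\epsilon)^3\beta>\alpha$. On these events,
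\begin{equation}\label{eq:quiet}
\max_\pi U_j(\pi)=U_j(\pi_{j+1})\le Cf_t/\sqrt t .
\end{equation}

\paragraph{Lower bounds.}
Note that $f_j\ge f_t/2$. By \eqref{eq:two}, $b_{j,x}+\xi_{j,x}\ge\epsilon b_{j,x}$ for $x\in\cO$. For optimal $\pi$, all terms on the right of \eqref{eq:U} are therefore nonnegative, and \eqref{eq:quiet} implies
\[
N_x(j)\vee1\ge c\,t\,(\hat d^\pi_{j,x})^2 .
\]
Fix $x\in\cO$ and an optimal $\pi$ that visits it. If $\hat P_{j,x'}\ge P_{x'}/2$ for all $x'\in\cO$ in earlier layers, then $\hat d^\pi_{j,x}\ge2^{-H}p$. Hence $N_x(j)\ge c_4t$ for a fixed $c_4>0$. Except with probability $O(e^{-ct})$, every empirical transition vector based on at least $c_4t$ observations is at least half the true one. Induction on the layers gives $N_x(t)\ge c_4t$ for all $x\in\cO$, with total failure probability $O(t^{-\alpha})$.

For an arbitrary policy, \eqref{eq:quiet} gives $\ip{\hat d_j^\pi}{\hat r_j+b_j}\le H+1$. All terms are nonnegative, so $N_x(j)\vee1\ge cf_t^2(\hat d^\pi_{j,x})^2$. The same induction, over all pairs and policies, gives $N_x(t)\ge c_5f_t^2$ for all $x$. The additional failure probability is $O(e^{-cf_t^2})=O(f_t^{-2\alpha})$. \qed

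\section{Proof of Lemma~\ref{lem:track}}

Constants here depend only on $B$ and $K$. Put $\rho_t=|y_t-\tilde\eta|$ and
\[
\Phi(\tau,M)=\sum_x\frac{(\sqrt{M_x}-\sqrt{\tau\tilde\eta_x})^2}{\sqrt{\tilde\eta_x}},\qquad\Phi_t=\Phi(\tau_t,M_t).
\]
Then $c\tau_t\rho_t^2\le\Phi_t\le C\tau_t\rho_t^2$. At $(\tau_t,M_t)$,
\[
\nabla_M\Phi=-g_t,\qquad
\partial_\tau\Phi=\sum_x(\sqrt{\tilde\eta_x}-\sqrt{y_{t,x}})\le\ip{g_t}{\tilde\eta},
\]
where the inequality is $\tilde\eta_x/\sqrt{y_{t,x}}+\sqrt{y_{t,x}}\ge2\sqrt{\tilde\eta_x}$. On the segment to $(\tau_{t+1},M_{t+1})$, the ratio $M/\tau$ stays in $[1/K,K]^m$, so the second derivatives of $\Phi$ are at most $C/\tau_t\le C\varepsilon$ in absolute value. Taylor's formula and \eqref{eq:G} give, for every $u$ allowed there,
\[
\Phi_{t+1}-\Phi_t\le-\delta_t\ip{g_t}{u}+C\varepsilon(|d_t|_1+\delta_t).
\]

Suppose $\rho_t>0$. Let $u'$ be the orthogonal projection of $\tilde\eta-y_t$ onto $\ker B$, and take $u=u'/(K\rho_t)$. By \eqref{eq:F}, $|u'-(\tilde\eta-y_t)|\le C\varepsilon$. Since $\ip{g_t}{\tilde\eta-y_t}\ge c\rho_t^2$ and $|g_t|\le C\rho_t$, we have $\ip{g_t}u\ge c\rho_t-C\varepsilon$. Hence
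\begin{equation}\label{eq:drift}
\Phi_{t+1}-\Phi_t\le-c\,\delta_t\rho_t+C\varepsilon(|d_t|_1+\delta_t).
\end{equation}
The increments $d_t$ are nonnegative, so for $i\le j$,
\[
\sum_{t=i}^{j-1}|d_t|_1=|M_j-M_i|_1\le C(\tau_j-\tau_i)+C(\tau_i\rho_i+\tau_j\rho_j).
\]
Sum \eqref{eq:drift} over $i\le t<j$. If $\rho_t\ge C_1\varepsilon$ for all $t\in[i,j]$, with $C_1$ a sufficiently large constant, all terms containing $\varepsilon$ can be absorbed. This leaves
\begin{equation}\label{eq:energy}
\tau_j\rho_j^2+\sum_{t=i}^{j-1}\delta_t\rho_t\le C_2\tau_i\rho_i^2 .
\end{equation}

We first show that $\rho_t<C_1\varepsilon$ for some $t\in[t_0,t_1]$. Suppose not. Put $\ell_t=\sqrt{\tau_{t+1}}-\sqrt{\tau_t}\le\delta_t/\sqrt{\tau_t}$ and
\[
I_i=\sum_{t=i}^{t_1-1}\ell_t\sqrt{\tau_t}\,\rho_t .
\]
By \eqref{eq:energy}, $I_i\le C_2\tau_i\rho_i^2$ for every $i$. Whenever $\ell_i>0$, it follows that
\[
\sqrt{I_i}-\sqrt{I_{i+1}}\ge\frac{\ell_i\sqrt{\tau_i}\,\rho_i}{2\sqrt{I_i}}\ge\frac{\ell_i}{2\sqrt{C_2}} .
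\]
Summing gives $\sqrt{\tau_{t_1}}-\sqrt{\tau_{t_0}}\le2\sqrt{C_2I_{t_0}}\le2C_2\sqrt{\tau_{t_0}}\,\rho_{t_0}$. This contradicts the hypothesis once $C_0\ge2C_2$.

Let $t$ be the last time in $[t_0,t_1]$ with $\rho_t<C_1\varepsilon$. If $t=t_1$, we are done. Otherwise $\rho_{t+1}\le\rho_t+C/\tau_t\le C\varepsilon$, and \eqref{eq:energy} on $[t+1,t_1]$ gives $\rho_{t_1}\le\sqrt{C_2}\,\rho_{t+1}\le C\varepsilon$. \qed

\end{document}
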